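# Convergence of Actor-Critic Methods with Saddles and Non-Isolated Minima, Applied to PPO and RUDDER

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove almost sure convergence of two time-scale actor-critic algorithms whose losses have saddle points and continua of minima. The iterates need not remain in the basin of one equilibrium. For an arbitrary smooth critic loss and nondegenerate noise, the critic spends asymptotically all its time near second-order stationary points, provided the learning rates satisfy $a_n\log^2(1/b_n)=o(b_n)$. This condition is sharp, so the classical requirement $a_n=o(b_n)$ does not suffice. If these points form a regular manifold of minima, on which the actor follows the gradient of an analytic objective, then both parameter vectors converge and the actor avoids strict saddles as well. We verify all assumptions for clipped Proximal Policy Optimization (PPO) and for RUDDER on a class of networks of any depth and finite width. From every initialization, both converge to the optimal entropy-regularized policy at an explicit rate.

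## 1 Introduction

Convergence proofs for actor-critic methods usually require that the critic has one equilibrium for each policy. This is true for linear critics (Konda and Tsitsiklis, 2003). It is also the central hypothesis of two time-scale stochastic approximation, from Borkar (1997) and Karmakar and Bhatnagar (2018) to Mahadevan et al. (2026). Neural networks violate it, since their losses have saddles and continua of minima.

Holzleitner et al. (2020) treat deep networks with episodic samples, including variants of PPO (Schulman et al., 2017) and RUDDER (Arjona-Medina et al., 2019). They assume that all critical points of the critic loss are isolated local minima, and that the iterates stay near one branch of them. They ask for a two time-scale version of the saddle avoidance theory of Mertikopoulos et al. (2020), for rates, for the original PPO, and for convergence to an optimal policy.

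Later work answers parts of these questions. Döring et al. (2026) prove stationarity bounds for clipped PPO, assuming bounded critic bias. Su et al. (2026) include a learned critic whose loss is locally convex, with quadratic growth around a selected minimizer. Optimality bounds for neural critics keep the weights near their initialization and contain approximation errors (Gaur et al., 2024; Ganesh et al., 2025). Borkar (2025) allows arbitrary fast dynamics, but his limiting differential inclusion admits all invariant measures, including those on saddles. In bilevel optimization, Arbel and Mairal (2022) and Bolte et al. (2025) treat nonconvex inner problems by inner loops, under Morse–Bott or Morse conditions on all critical points. The avoidance theorems of Pemantle (1990), Mertikopoulos et al. (2020) and Qiu et al. (2026) concern one time-scale.

We prove a convergence theorem for the single-loop stochastic algorithm without localization. Two difficulties are specific to two time-scales. The saddles of the critic move with the actor, so the critic could follow them without converging. Moreover, the fluctuations of the critic bias the actor by more than the scale of the actor's own fluctuations, which are what must carry it away from its saddles.

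Our main technique compares two conditionally independent continuations of one run. The idea of comparing two trajectories comes from Jin et al. (2017), and our estimate is of Lyapunov–Perron type, as in Qiu et al. (2026). We remove the critic's bias by a change of variables in the spirit of Katzenberger (1991) and Mokkadem and Pelletier (2006). Convergence to a point uses the Łojasiewicz method, which Tadić (2015) and Dereich and Kassing (2021) developed for stochastic gradient descent. Our contributions are that we:

- prove that the critic tracks second-order stationary points, with no assumption on its landscape;
- determine the sharp separation of learning rates for this;
- prove convergence of both parameter vectors, saddle avoidance on both time-scales, and rates, with non-isolated minima;
- obtain global optimality for clipped PPO and RUDDER on a class of deep networks, with every assumption verified.

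Section 2 states the main theorem and its corollaries. Section 3 gives the precise assumptions and the proof. The appendix contains the remaining details.

## 2 The Main Results

### 2.1 Abstract Setting and Main Theorem

**Preliminaries.** The setting has the following parts.

- The actor has parameters $\theta$ and the critic has parameters $\omega$. We write $x=(\theta,\omega)$.
- The critic has a $C^3$ loss $L_g(\theta,\omega)$, with gradient $f=\nabla_\omega L_g$ and Hessian $H=\nabla^2_\omega L_g$.
- The actor has a $C^1$ mean update $h(\theta,\omega)$, for example the partial gradient of a loss $L_h$.
- Sampling produces martingale noise $m=(m^1,m^2)$. Small remainders $r=(r^1,r^2)$ account for schedules, previous policies and repeated epochs.

With learning rates $a_n,b_n$ and their ratio $\varepsilon_n=a_n/b_n$, the algorithm is

$$
\begin{aligned}
\theta_{n+1}&=\theta_n-a_n\big(h(x_n)+m^1_{n+1}+r^1_{n+1}\big),\\
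\omega_{n+1}&=\omega_n-b_n\big(f(x_n)+m^2_{n+1}+r^2_{n+1}\big).
\end{aligned}\tag{1}
$$

We call sums of the $a_k$ *slow time* and sums of the $b_k$ *fast time*. The set $I_n=\{k\ge n:\sum_{j=n}^{k-1}a_j<1\}$ is one unit of slow time. The second-order stationary points of the critic form the closed set

$$\Lambda=\{x:\ f(x)=0,\ H(x)\succeq0\}.$$

The other zeros of $f$ are called *strict saddles*. They may be degenerate and non-isolated.

**Main Theorem.** The assumptions are stated precisely in Section 3.1. Briefly, (A1) and (A2) are standard conditions on noise and learning rates. (A3) asks for nondegenerate noise and $\varepsilon_n\log^2(1/b_n)\to0$, and (A4) for polynomial learning rates. Apart from smoothness, the loss assumptions (L1)–(L3) concern only the points of $\Lambda$. They involve an objective $J(\theta)$ for the actor.

**Theorem 1.** *Let $\mathcal K$ be any compact set and assume (A1)–(A3). Almost surely on the event $\{\operatorname{dist}(x_n,\mathcal K)\to0\}$, the following hold.*

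*(i) For every open $U\supset\Lambda\cap\mathcal K$, we have $\sum_{k\in I_n}a_k\mathbf 1\{x_k\notin U\}\to0$.*

*(ii) Under (L1), $J(\theta_n)$ converges and $\nabla J(\theta_n)\to0$.*

*(iii) Under (L2), $\operatorname{dist}(x_n,\Lambda\cap\mathcal K)\to0$.*

*(iv) Under (L2), (L3) and (A4), $x_n$ converges to a point $(\theta^*,\omega^*)$. Here $\omega^*$ is a local minimum of $L_g(\theta^*,\cdot)$, $\nabla J(\theta^*)=0$, and $\nabla^2J(\theta^*)\succeq0$.*

*(v) If in (iv) also $0\le J-J(\theta^*)\le C|\nabla J|^2$ near $\theta^*$, then*

$$J(\theta_n)-J(\theta^*)=O(a_n\log^2n),\qquad |f(x_n)|^2=O(b_n\log^2n).$$

*If $\mathcal K$ contains no strict saddle, then (i)–(iii) hold without (A3).*

The set $\mathcal K$ may be an arbitrarily large ball. The condition on the learning rates cannot be weakened, as we show in Appendix A.3.

**Proposition 1.** *For every $c>0$ there is a smooth system (1) with $\varepsilon_n\log^2(1/b_n)=c$, satisfying all other parts of (A1)–(A3), for which conclusion (i) fails with positive probability.*

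### 2.2 Convergence Proof for PPO

Consider a finite MDP with times $t=0,\dots,T$, action set $\mathcal A$ and bounded rewards. States are time-aware, and unreachable states are discarded. For an entropy weight $\kappa>0$, let

$$V_\kappa(\pi)=\mathbb E_\pi\sum_{t=0}^T\big(R_{t+1}-\kappa\log\pi(a_t|s_t)\big),$$

and let $\pi_\kappa^*$ be its maximizer.

We use networks on a finite set of inputs $i=1,2,\dots$. Each input has a trained embedding $u_i$ of dimension at least two. The block $u_0$ contains all other trained weights. Put $\langle u_i\rangle=(1+|u_i|^2)^{1/2}$ and $\bar u_i=u_i/\langle u_i\rangle$. The outputs and the weight penalty are

$$F_i(u)=\psi(\bar u_i;\bar u_0)+\chi\,\mathbf c^\top\bar u_i,\qquad \operatorname{pen}(u)=\tfrac12\sum_{i\ge0}(\langle u_i\rangle-2)^2.\tag{2}$$

Here $\psi$ is any real-analytic function, such as a tanh or softplus network of any depth and width. The second term is a skip connection with a fixed unit vector $\mathbf c$ and gain $\chi$.

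The actor and the critic $\hat q$ are separate networks of this form on state-action pairs. The policy is $\pi_\theta(a|s)\propto\exp F_{s,a}(\theta)$, and $\pi_n=\pi_{\theta_n}$. Iteration $n$ samples one episode from $\pi_n$ and performs three steps.

- **Critic.** Take one gradient step of size $b_n$ on $\frac12\sum_t(\hat q(s_t,a_t;\omega)-\hat G_t)^2+\operatorname{pen}(\omega)$, where
$$\hat G_t=\sum_{j\ge t}R_{j+1}-\kappa\sum_{j>t}\log\pi_n(a_j|s_j).$$
- **Actor.** Let $\hat A_t$ be $\hat q(s_t,a_t;\omega_n)-\kappa\log\pi_n(a_t|s_t)$ minus its mean over $a_t\sim\pi_n(\cdot|s_t)$. Let $\varrho_t=\pi_\theta(a_t|s_t)/\pi_n(a_t|s_t)$. For fixed $n_{\rm ep}\ge1$ and $\epsilon>0$, take $n_{\rm ep}$ subgradient steps of size $a_n/n_{\rm ep}$ on
$$-\sum_t\min\{\varrho_t\hat A_t,\ \operatorname{clip}(\varrho_t,1-\epsilon,1+\epsilon)\hat A_t\}+\tfrac12\sum_s\Big(\sum_aF_{s,a}(\theta)\Big)^2+\operatorname{pen}(\theta).$$
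- **Perturbation.** Draw an independent vector uniformly from a centered ball of fixed, arbitrarily small radius. Add its two parts, multiplied by $a_n$ and $b_n$, to $\theta$ and $\omega$.

**Corollary 1 (Convergence of PPO).** *Assume (A4). There is $\chi_0$, depending only on the MDP, $\kappa$ and the two functions $\psi$, with the following property. For $\chi\ge\chi_0$ and every starting point, almost surely $(\theta_n,\omega_n)$ converges and*

$$|\pi_n-\pi^*_\kappa|=O(\sqrt{a_n}\log n),\qquad V_\kappa(\pi_\kappa^*)-V_\kappa(\pi_n)=O(a_n\log^2n).$$

*Proof.* Appendix A.1 verifies the assumptions of Theorem 1 and identifies the limit. ∎

Since (A4) allows $a_n\asymp n^{-\alpha}$ with $\alpha$ close to $1$, the rate for the return is arbitrarily close to $1/n$ after $n$ episodes.

### 2.3 Convergence Proof for RUDDER

We consider RUDDER combined with PPO. The critic $g(\tau_{0:t};\omega)$ is a network (2) whose inputs are the possible prefixes $\tau_{0:t}=(s_0,a_0,\dots,s_t,a_t)$. The algorithm of Section 2.2 changes in two places.

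- The critic predicts the whole return from each prefix. Its target at time $t$ is $\sum_{j<t}R_{j+1}+\hat G_t$.
- The actor uses the redistributed reward. With $g(\tau_{0:-1};\omega)=0$,
$$\hat A_t=g(\tau_{0:t};\omega_n)-g(\tau_{0:t-1};\omega_n)-\kappa\log\pi_n(a_t|s_t).$$

**Corollary 2 (Convergence of RUDDER).** *Corollary 1 also holds for this algorithm.*

*Proof.* Appendix A.1 treats both algorithms together. ∎

## 3 Assumptions and Proof of Theorem 1

### 3.1 The Stochastic Approximation Framework

Fix a bounded open set $\mathcal O\supset\mathcal K$. The sequences $x_n,m_n,r_n$ are adapted to a filtration $(\mathcal F_n)$, and $K,\sigma>0$ are constants.

**(A1)** *Noise.* On $\{x_n\in\mathcal O\}$ we have $\mathbb E[m_{n+1}|\mathcal F_n]=0$, $|m_{n+1}|\le K$ and $|r_{n+1}|\le Kb_n$.

**(A2)** *Learning rates.* They are deterministic, positive and non-increasing, with $\sum a_n=\infty$, $\sum b_n^2<\infty$ and $\varepsilon_n\to0$.

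**(A3)** *Excitation and separation.* On $\{x_n\in\mathcal O\}$ we have $\mathbb E[m_{n+1}m_{n+1}^\top|\mathcal F_n]\succeq\sigma^2I$. Moreover, $\varepsilon_n\log^2(1/b_n)\to0$.

**(A4)** *Polynomial rates.* $a_n=a_0(n+1)^{-\alpha}$ and $b_n=b_0(n+1)^{-\beta}$, with $\frac12<\beta<\alpha<1$ and $\alpha+\beta/2>1$.

The assumptions on the losses are:

**(L1)** *Descent.* There is a smooth $J(\theta)$ such that $\nabla J^\top h>0$ at all points of $\Lambda\cap\mathcal K$ where $\nabla J\ne0$.

**(L2)** *Regular minima.* For each $\bar x\in\Lambda\cap\mathcal K$, with $\Pi$ the orthogonal projection onto the range of $H(\bar x)$, the equation $\Pi f(x)=0$ implies $f(x)=0$ for $x$ near $\bar x$.

**(L3)** *Consistency.* The maps $h,f$ are $C^3$, and $h(\theta,\omega)=\nabla J(\theta)$ on $\Lambda\cap\mathcal O$ for a real-analytic $J$. This implies (L1).

We add some comments.

- *Comment on (L1).* A condition of this kind is needed, because $h$ is only a partial gradient. Let $O$ be the planar rotation by $\pi/2$, $L_g=\frac12|\omega-O\theta|^2$ and $L_h=\theta^\top\omega+\frac12|\omega|^2$. The reduced loss $L_h(\theta,O\theta)=\frac12|\theta|^2$ has a unique minimum, as Holzleitner et al. require. Yet the reduced dynamics $\dot\theta=-O\theta$ are periodic.
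- *Comment on (L2).* This is a parametric Morse–Bott condition (compare Arbel and Mairal, 2022), imposed only on $\Lambda$. It holds whenever $H(\bar x)\succ0$, and it allows manifolds of minima.
- *Comment on the earlier theorem.* The proof of Holzleitner et al. works in a region where $f$ vanishes on one graph $\omega=\lambda(\theta)$ with $H\succ0$, and where the reduced dynamics are attracted to an asymptotically stable point. There (L2) holds, and a converse Lyapunov function gives (L1). Parts (ii) and (iii) then recover their conclusion without (A3).
- *Comment on controls.* Their geometric greediness and regularization schedules contribute only to $r$. So does Lipschitz dependence on $x_{n-1}$, if $b_{n-1}=O(b_n)$. We do not treat their abstract ergodic Markov control.

The following lemma, proved in Appendix A.2, serves on both time-scales.

**Lemma 1 (Separation).** *Let $A$ be symmetric with largest eigenvalue $\lambda>0$ and corresponding unit eigenvector $v$, and let $K,\sigma>0$. There are $\eta,p,\bar\gamma>0$ and $C_0\ge2$ with the following property.*

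*Let $\bar\gamma\ge\gamma_0\ge\gamma_1\ge\dots>0$, with $t_k=\sum_{j<k}\gamma_j\to\infty$. Put $s^2=\sum_{t_k<1}\gamma_k^2$, and let $N$ be the first index with $t_N\ge C_0\log(1/\gamma_0)$. Let $\nu$ be a stopping time and $\Delta_0=0$. Suppose that for $k<\nu$,*

$$\Delta_{k+1}=\Delta_k+\gamma_k(A\Delta_k+\xi_{k+1}+u_k),\qquad |u_k|\le\eta\Big(\max_{j\le k}|\Delta_j|+s\Big)+K\gamma_k,$$

*where $|\Delta_k|,|\xi_{k+1}|\le K$ and $\xi_{k+1}$ is a martingale difference with $\mathbb E[(v^\top\xi_{k+1})^2|\mathcal F_k]\ge\sigma^2$. Then $\mathbb P(\nu\le N)\ge p$.*

**Two copies.** By the tower property, we may take $(\mathcal F_n)$ to be the natural filtration of $(x_n,m_n,r_n)$. Given $\mathcal F_n$, draw two independent continuations $x_k,x_k'$ from the regular conditional law. Each satisfies (A1) and (A3) in the joint filtration, and the conditional covariances of their noises add. A prefix $\Delta$ denotes the difference of a quantity between the copies. If at least one copy leaves a ball with probability $p$, then by symmetry the original run leaves it with conditional probability at least $p/2$.

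### 3.2 Application to the Proof of the Main Result

Constants $c,C>0$ may change from line to line. Pathwise statements refer to the event in Theorem 1 and to large indices, for which $x_k\in\mathcal O$. Noise terms are multiplied by the indicator of the region under consideration. Their series with weights $a_k$ or $b_k$ and bounded predictable coefficients then converge almost surely.

**Leaving a saddle of the critic.**

**Lemma 2.** *For each strict saddle $\bar x\in\mathcal K$ there are $\rho,p>0$ and $C_0\ge2$ such that the following holds for large $n$, with $T_n=C_0\log(1/b_n)$. On $\{x_n\in B(\bar x,\rho)\}$, with conditional probability at least $p$, the run leaves $B(\bar x,2\rho)$ by the first index at which fast time $T_n$ has elapsed.*

*Proof.* Take two copies and let $\nu$ be the first time one of them leaves $B(\bar x,2\rho)\subset\mathcal O$. Apply Lemma 1 from time $n$ with

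$$\gamma_k=b_k,\qquad \Delta_k=(\Delta\theta_k/\vartheta,\ \Delta\omega_k),\qquad A=\operatorname{diag}(0,-H(\bar x)),$$

where $\rho\le\vartheta\le1$. The noise is $-(\varepsilon_k\Delta m^1/\vartheta,\Delta m^2)$. Once $\varepsilon_k\le\vartheta$, the bounds on the noise and on $\Delta_k$ do not depend on $\vartheta$. The mean value theorem gives

$$|u_k|\le C(\vartheta+\rho+\varepsilon_k/\vartheta)|\Delta_k|+2Kb_k.$$

Choose $\vartheta$ and $\rho$ small, then $n$ large, and halve $p$. ∎

**Proof of (i).** Taylor's formula gives

$$L_g(x_{k+1})-L_g(x_k)=-b_k|f(x_k)|^2-b_kf(x_k)^\top m^2_{k+1}+O(a_k+b_k^2).$$

Hence, over any late interval of slow time at most $3$,

$$\sum b_k|f(x_k)|^2\le C.\tag{3}$$

In particular, $\sum_{k\in I_n}a_k|f(x_k)|^2\to0$. Cover $\mathcal K\setminus U$ by finitely many balls, each of which is either a ball $B(\bar x,\rho)$ from Lemma 2 or one on which $|f|$ is bounded away from zero. It remains to show that the slow time spent in $B(\bar x,\rho)$ during $I_n$ tends to zero.

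Starting from $n$, divide the visits to this ball into disjoint trials. Trial $j$ begins at the next index $k_j$ with $x_{k_j}\in B(\bar x,\rho)$. It ends when the run leaves $B(\bar x,2\rho)$, which we call a success, or when fast time $T_{k_j}$ has elapsed. Let $S_j$ indicate success and put $w_j=1/T_{k_j}$, with $w_j=0$ if the trial never begins.

By (A3), $\bar\varepsilon_n=\sup_{k\ge n}\varepsilon_kT_k^2\to0$. Trial $j$ takes fast time at most $2/w_j$. Since $T_k$ is non-decreasing, it takes slow time at most $2\bar\varepsilon_nw_j$.

In a successful trial $x$ moves by at least $\rho$. The actor, the noise and the remainders contribute $o(1)$ to this movement. Thus $\sum b_k|f(x_k)|\ge\rho/2$ over the trial, and Cauchy–Schwarz gives $\sum b_k|f(x_k)|^2\ge\rho^2w_j/8$. By (3),

$$\sum_{k_j\in I_n}w_jS_j\le C.\tag{4}$$

We have $T_nw_j\le1$, and $1-e^{-t}\ge t/2$ on $[0,1]$. Lemma 2 therefore shows that

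$$\exp\Big(T_n\sum_{j\le i}w_j(p/2-S_j)\Big)$$

is a supermartingale in $i$. It ever exceeds $e^{T_n}$ with probability at most $e^{-T_n}\le b_n^2$. By Borel–Cantelli and (4), $\sum_{k_j\in I_n}w_j\le C$ for all large $n$. The slow time spent in the ball is therefore at most $2C\bar\varepsilon_n\to0$. Assumption (A3) was used only for balls around strict saddles. ∎

**Proof of (ii).** Let $n^+=1+\max I_n$. Uniformly for $n\le k\le k'\le n^+$,

$$J(\theta_{k'})-J(\theta_k)=-\sum_{j=k}^{k'-1}a_j\nabla J(\theta_j)^\top h(x_j)+o(1)\le o(1),\tag{5}$$

by (i) and (L1). Suppose $|\nabla J(\theta_n)|\ge\delta$. Then $|\nabla J|\ge\delta/2$ for a slow time depending only on $\delta$. At points with $|\nabla J|\ge\delta/2$ close enough to $\Lambda\cap\mathcal K$, the product $\nabla J^\top h$ has a positive lower bound. So (i) gives, for large $n$,

$$|\nabla J(\theta_n)|\ge\delta\quad\Longrightarrow\quad J(\theta_{n^+})\le J(\theta_n)-c(\delta).\tag{6}$$

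Suppose $J$ does not converge along $n,n^+,n^{++},\dots$. By Sard's theorem there is a regular value $y$ strictly between its lower and upper limits. For some $\delta>0$, we have $|\nabla J|\ge\delta$ wherever $|J-y|\le\delta$ in $\mathcal O$. By (5) and (6), a late term below $y$ is followed only by terms below $y$, a contradiction. So this subsequence converges. By (5) the whole sequence $J(\theta_n)$ converges, and by (6) $\nabla J(\theta_n)\to0$. ∎

**Proof of (iii).** Fix $\bar x\in\Lambda\cap\mathcal K$, and put $e=\Pi f$ and $\varphi=(I-\Pi)\omega$. Since $I-\Pi+H(\bar x)$ is invertible, $(\theta,\varphi,e)$ is a chart near $\bar x$. By (L2), $f$ vanishes on $\{e=0\}$. Integrating along the $e$-coordinate gives $f=B_0(x)e$ for a matrix function $B_0$. Differentiating at $\bar x$ shows that $B_0(\bar x)$ is the identity on the range of $\Pi$. Hence, near $\bar x$,

$$|f|\asymp|e|,\qquad f^\top Hf\ge c|f|^2.\tag{7}$$

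Every nearby zero of $f$ lies in $\Lambda$. Indeed, $H$ vanishes on the tangent space of $\{e=0,\ \theta\text{ fixed}\}$, and its remaining eigenvalues are positive by continuity. Moreover, $\bar\omega$ is a local minimum of $L_g(\bar\theta,\cdot)$. This function is constant and stationary on $\{e=0\}$, and strictly convex for fixed $\varphi$.

By compactness, for all small $\delta$ the following holds within distance $\delta$ of $\Lambda\cap\mathcal K$. All zeros of $f$ lie in $\Lambda$, and

$$|f(x_{k+1})|^2\le|f(x_k)|^2-b_k\big(c|f(x_k)|^2-C\varepsilon_k\big)+\iota_k,\tag{8}$$

where $\sum\iota_k$ converges.

By (i), the distance to $\Lambda\cap\mathcal K$ tends to zero along some subsequence $n_j$. Suppose each $n_j$ is followed by a first index $n_j'$ at which the distance exceeds $\delta$. The drift in (8) is negative unless $|f|^2=O(\varepsilon_k)$. Summing (8) from the last index of nonnegative drift, or from $n_j$ if there is none, gives $f(x_{n'_j})\to0$. A limit point of $x_{n'_j}$ is then a zero of $f$ in $\mathcal K$ at distance exactly $\delta$ from $\Lambda\cap\mathcal K$. This is impossible. ∎

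**Removing the bias of the critic.** From now on assume (L2), (L3) and (A4). In the chart above, write

$$h-\nabla J=B_1e,\qquad (I-\Pi)f=B_2e,\qquad \partial_\omega e\,f=Me.$$

The matrix functions are $C^2$. Moreover, $B_2(\bar x)=0$, and $M(\bar x)$ is the positive definite restriction of $H(\bar x)$ to its range. Define

$$W=(W_1,W_2)=\big(-B_1M^{-1}e,\ \ \varphi-B_2M^{-1}e\big).$$

The product rule gives

$$\partial_\omega W\,f=(\nabla J-h,\ 0)+Q(x)[e,e],$$

where $Q(x)$ is bilinear and $C^1$ in $x$. Since $DW_2(\bar x)=D\varphi$, the map $(\theta,W_2,e)$ is a bi-Lipschitz chart on a ball around $\bar x$. We work in a smaller concentric ball.

Put $e_k=e(x_k)$ and $Y_k=(\theta_k,0)+\varepsilon_kW(x_k)$. While $x_k$ is in the ball, Taylor's formula yields

$$
\begin{aligned}
e_{k+1}&=e_k-b_k\big(Me_k+\varepsilon_k\partial_\theta e\,h+\xi^e_{k+1}+O(b_k)\big),\\
W_2(x_{k+1})&=W_2(x_k)-b_k\big(\xi^W_{k+1}+O(|e_k|^2+\varepsilon_k|h|+b_k)\big),\\
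Y_{k+1}&=Y_k-a_k\big((\nabla J,0)+Q[e_k,e_k]+\varepsilon_k\partial_\theta W\,h+c_kW+\xi^Y_{k+1}+O(b_k)\big).
\end{aligned}\tag{9}
$$

All functions on the right are evaluated at $x_k$, and $c_k=(\varepsilon_k-\varepsilon_{k+1})/a_k=o(\varepsilon_k)$. The $\xi$ are bounded martingale differences, with

$$\xi^Y=(m^1,0)+\partial_\omega W\,m^2+\varepsilon_k\partial_\theta W\,m^1.$$

The first-order bias $h-\nabla J$ has cancelled in the recursion for $Y$.

Set $\ell_k=\sqrt{b_k}\log k$ and $\delta_k=\sqrt{a_k}\log k$. By (A4),

$$\ell_k^2+\varepsilon_k\ell_k=o(\sqrt{a_k}),\qquad \sum_k(b_k\ell_k^2+a_k\ell_k)<\infty,\qquad \alpha>\tfrac23.\tag{10}$$

We filter the noise, starting from zero at a large index $n$:

$$\zeta^e_{k+1}=(1-b_k)\zeta^e_k+b_k\xi^e_{k+1},\qquad \zeta^Y_{k+1}=(1-a_k)\zeta^Y_k+a_k\xi^Y_{k+1}.$$

By induction, the squared weights of the noise terms in $\zeta^e_k$ and $\zeta^Y_k$ sum to at most $2b_k$ and $2a_k$. By Azuma's inequality, the bounds

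$$|\zeta^e_k|\le\ell_k,\qquad|\zeta^Y_k|\le\delta_k\tag{11}$$

fail at index $k$ with probability at most $Ce^{-c\log^2k}$. So they hold eventually almost surely. They also hold for all $k\ge n$ with conditional probability $1-o(1)$, uniformly in the past.

Under (11), the variable $\hat e_k=e_k+\zeta_k^e$ satisfies, for some $\mu>0$,

$$|\hat e_{k+1}|\le(1-2\mu b_k)|\hat e_k|+Cb_k\ell_k+Ca_k|\nabla J(\theta_k)|.$$

Let $d_k=(|\hat e_k|-C_1\ell_k)_+$ with $C_1$ large. Since $\ell_k-\ell_{k+1}=o(b_k\ell_k)$,

$$d_{k+1}\le(1-2\mu b_k)d_k+Ca_k|\nabla J(\theta_k)|,\qquad d_k\le|e_k|\le d_k+C\ell_k.\tag{12}$$

**Proof of convergence in (iv), and of (v).** Cover $\Lambda\cap\mathcal K$ by finitely many of these balls. By (iii), a limit point $x^*$ of the run lies in one of them. By (ii), $\nabla J(\theta^*)=0$ and $J(\theta_k)\to J^*:=J(\theta^*)$.

The gradient inequality of Łojasiewicz (1963) for analytic functions states that $|J-J^*|^q\le C|\nabla J|$ near $\theta^*$, for some $q\in[\frac12,1)$. We may increase $q$, so by (10) we can assume $q(2\alpha-1)>\alpha/2$. Fix a small ball around $x^*$, inside the chart, on a neighborhood of whose closure this inequality holds.

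Let $\hat\theta_k$ be the first component of $Y_k+\zeta_k^Y$, and put $g_k=|\nabla J(\hat\theta_k)|$. We have $|W_1|\le C|e|$, and $d_k\to0$ by (iii). So (9)–(12) give, in the ball,

$$|\hat\theta_k-\theta_k|\le C(\varepsilon_kd_k+\delta_k),\qquad \hat\theta_{k+1}=\hat\theta_k-a_k\big(\nabla J(\hat\theta_k)+o(g_k+d_k)+O(\delta_k)\big).$$

By convexity of the square, (12) also gives

$$d_{k+1}^2\le(1-2\mu b_k)d_k^2+Ca_k\varepsilon_k|\nabla J(\theta_k)|^2.$$

Hence $E_k=J(\hat\theta_k)-J^*+d_k^2$ satisfies

$$E_{k+1}\le E_k-\tfrac12a_kg_k^2-\mu b_kd_k^2+C_2a_k\delta_k^2.\tag{13}$$

Put $U_k=E_k+(C_2+1)\sum_{j\ge k}a_j\delta_j^2$ and $G_k=g_k+d_k+\delta_k$. Then $U_k-U_{k+1}\ge ca_kG_k^2$. The tail sum is $O(k^{1-2\alpha}\log^2k)$, so the choice of $q$ gives $|U_k|^q\le CG_k$. Also $|U_{k+1}|^q\le CG_{k+1}\le CG_k$. Therefore

$$a_kG_k\le C\int_{U_{k+1}}^{U_k}|u|^{-q}\,du.$$

Sum this from a large index $n$ to any index up to the exit from the ball. By (ii) and (iii), both end values of $U$ are $o(1)$, uniformly. So $\sum a_kG_k=o(1)$, and (13) gives $\sum b_kd_k^2=o(1)$.

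Consequently $\hat\theta$ and $\theta$ move by $o(1)$. By (9) and (10), $W_2$ moves by at most

$$C\sum\big(b_kd_k^2+b_k\ell_k^2+a_kG_k+a_k\ell_k\big)+o(1)=o(1).$$

Finally, $e_k\to0$. As $(\theta,W_2,e)$ is a bi-Lipschitz chart, $x$ moves by $o(1)$. Taking $n$ along a subsequence with $x_n\to x^*$ shows that the run eventually stays in the ball and converges to $x^*$. We saw in the proof of (iii) that $\omega^*$ is a local minimum.

Under the hypothesis of (v), $0\le E_k\le C(g_k^2+d_k^2)$. Then (13) gives $E_{k+1}\le(1-ca_k)E_k+Ca_k\delta_k^2$, so $E_k=O(\delta_k^2)$. Near a local minimum, $|\nabla J|^2\le C(J-J^*)$. Thus $g_k$, $d_k$ and $|\hat\theta_k-\theta_k|$ are all $O(\delta_k)$. Taylor's formula and (12) give both rates. ∎

**Proof of $\nabla^2J(\theta^*)\succeq0$ in (iv).** Let $\bar x\in\Lambda\cap\mathcal K$ be a point where $\nabla J(\bar\theta)=0$ and $\nabla^2J(\bar\theta)$ has a negative eigenvalue. We show that, for small $\rho$, the run almost surely does not remain forever in $B=B(\bar x,\rho)$. Countably many such balls cover all such points, so this suffices. The chart at $\bar x$ is fixed first, and the constants $C$ below do not depend on $\rho$.

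If the run remains in $B$, then (12) gives, for all large $n$ and a deterministic $C_3$,

$$x_n\in B,\qquad|e_n|\le C_3(\ell_n+\varepsilon_n).\tag{14}$$

Condition on $\mathcal F_n$ with (14), take two copies, and restart their filters at $n$. Let $\nu$ be the first time a copy leaves $B$ or violates (11). Before $\nu$, (12) gives $|e_k|,|e'_k|\le C(\ell_k+\varepsilon_k)$. Put

$$Z_k=|\Delta\theta_k|+\varepsilon_k|\Delta x_k|,\qquad D_k=\max_{n\le j\le k}|\Delta Y_j|.$$

The chart and the definition of $Y$ give

$$\varepsilon_k|\Delta x_k|\le C\big(\varepsilon_k|\Delta\theta_k|+|\Delta Y_k|+\varepsilon_k|\Delta e_k|\big),\qquad |\Delta\theta_k|\le|\Delta Y_k|+C\varepsilon_k|\Delta x_k|.$$

Hence $Z_k\le C(|\Delta Y_k|+\varepsilon_k|\Delta e_k|)$. Subtracting the two recursions for $\hat e$ gives

$$\Delta\hat e_{k+1}=(I-b_kM(x_k))\Delta\hat e_k+b_k\,O(\ell_k+\varepsilon_k|\Delta x_k|),\qquad\Delta\hat e_n=0.$$

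So $|\Delta e_k|\le C(\ell_n+\max_{j\le k}Z_j)$. Combining these bounds, for large $n$,

$$|\Delta e_k|\le C(\ell_n+D_k),\qquad Z_k\le C(D_k+\varepsilon_n\ell_n).\tag{15}$$

Now subtract the two recursions for $Y$. Using $h=\nabla J+B_1e$ and $|\nabla J|+|e|\le C\rho$ on $B$, we obtain

$$
\begin{aligned}
|\Delta\nabla J-\nabla^2J(\bar\theta)(\Delta\theta_k+\varepsilon_k\Delta W_1)|&\le C\rho Z_k+C\varepsilon_k|\Delta e_k|,\\
|\Delta(Q[e,e])|&\le C(\ell_k+\varepsilon_k)|\Delta e_k|+C\ell_k^2+C\varepsilon_kZ_k,\\
\varepsilon_k|\Delta(\partial_\theta W\,h)|&\le C(\rho+\varepsilon_k)Z_k+C\varepsilon_k|\Delta e_k|,\\
c_k|\Delta W|&=o(1)\,Z_k.
\end{aligned}
$$

By (10) and (15), $\Delta Y$ therefore has the form required in Lemma 1, with

$$\gamma_k=a_k,\qquad A=\operatorname{diag}(-\nabla^2J(\bar\theta),0),\qquad|u_k|\le(C\rho+o(1))D_k+o(\sqrt{a_n}).$$

Here $s^2\ge a_n/2$ for large $n$. By (A3), $\xi^Y$ has conditional variance at least $\sigma^2/4$ in every unit direction $(v,0)$.

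For small $\rho$ and large $n$, Lemma 1 gives $\nu<\infty$ with probability at least $p$. A violation of (11) has probability $o(1)$. So on (14), the run leaves $B$ with conditional probability at least $p/4$. But on the event $\{x_k\in B\text{ for all }k\ge n_0\}$, the conditional probability of this event given $\mathcal F_n$ tends to $1$, by Lévy's zero-one law. The event is therefore null for every $n_0$. This completes the proof of Theorem 1. ∎

**Finite Greediness Suffices for an Optimal Policy.** Let $q^*$ and $q^*_\kappa$ be the optimal action-values without and with the future entropy terms. Then $0\le q_\kappa^*-q^*\le\kappa T\log|\mathcal A|$. Suppose this bound is smaller than every positive gap $\max_{a'}q^*(s,a')-q^*(s,a)$. Since $\pi^*_\kappa\propto\exp(q_\kappa^*/\kappa)$, each suboptimal action is strictly less likely than each optimal one. In Corollaries 1 and 2, the greedy policy of $\pi_n$ is then exactly optimal for the unregularized MDP after finitely many iterations, almost surely.

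**Conclusions and Outlook.** Actor-critic methods converge without isolated minima or confinement to one basin, and avoiding the critic's saddles requires a squared logarithm of extra separation between the learning rates. Some restrictions remain. The critic must follow a gradient, which excludes semi-gradient temporal difference learning. The $Q$-value version of RUDDER is covered only where the loss assumptions can be checked. The corollaries use one embedding per input and a strong skip connection, and their clipping is eventually inactive because the learning rates decrease. Removing these restrictions, and treating general Markov controls, are natural next steps.

## A Appendix

### A.1 Further Details on PPO and RUDDER

Skip connections to the output are known to remove bad local valleys in other architectures (Nguyen et al., 2019). We need the following statement for (2).

**Lemma 3.** *Let $K\ge1$ bound $\psi$ and its first two derivatives on the product of the unit balls. Let $\mathcal L$ be smooth with a single critical point $y^*$, and suppose that*

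$$|y^*|\le C_*,\qquad \nabla\mathcal L(y)^\top y\ge-C_*|\nabla\mathcal L(y)|\quad\text{for all }y.\tag{16}$$

*If $\chi\ge10(K+C_*)$, then every second-order stationary point $u$ of $\mathcal L\circ F+\operatorname{pen}$ has $F(u)=y^*$ and $\langle u_i\rangle=2$ for all $i\ge0$. Moreover, $\Phi=(F,(\langle u_i\rangle)_{i\ge0})$ has surjective derivative at $u$.*

*Proof.* Call an embedding $u_i\ne0$ *polar* if $\nabla_{u_i}F_i$ is parallel to $u_i$. For such an embedding write $\bar u_i=r\mathbf n$, with $0<r<1$ and $|\mathbf n|=1$. The component of $\mathbf c$ orthogonal to $\mathbf n$ has norm at most $K/\chi$, so $|\mathbf c^\top\mathbf n|\ge\frac12$. Let $\varsigma$ be the sign of $\mathbf c^\top\mathbf n$. Then:

- The radial derivative of $F_i$ has sign $\varsigma$.
- Along a great circle with unit tangent $\mathbf t$, the second derivative of $F_i$ is $r^2\mathbf t^\top\nabla^2\psi\,\mathbf t-r(\nabla\psi+\chi\mathbf c)^\top\mathbf n$, which has sign $-\varsigma$.
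- If $\langle u_i\rangle\ge2$, then $r\ge\frac12$ and $\varsigma F_i\ge\chi/4-K>C_*$.

Let $v=\nabla\mathcal L(F(u))$ and suppose $v_i\ne0$. Stationarity reads

$$v_i\nabla_{u_i}F_i+(1-2/\langle u_i\rangle)u_i=0.$$

Since $\nabla_{u_i}F_i\neq0$ at $u_i=0$, the embedding is nonzero and polar. The second-order condition along a great circle gives $v_i\varsigma<0$. The radial equation then gives $\langle u_i\rangle>2$. Hence $v_iF_i<-C_*|v_i|$. Summing over $i$ contradicts (16). So $v=0$ and $F(u)=y^*$.

Each block now either vanishes or has $\langle u_i\rangle=2$. The Hessian is $DF^\top\nabla^2\mathcal L\,DF+\nabla^2\operatorname{pen}$. The penalty has Hessian $-I$ on a vanishing block, and its Hessian vanishes on the tangential directions of the other blocks.

If an embedding vanishes, any direction in it orthogonal to $\nabla_{u_i}F_i$ has negative curvature. So all embeddings have $\langle u_i\rangle=2$. None is polar, because $|F_i|\le C_*$. Tangential moves of the embeddings can therefore produce any first-order change of $F$. If $u_0=0$, they can cancel the change caused by moving $u_0$, which again gives negative curvature. So $\langle u_0\rangle=2$. Combining tangential and radial moves shows that $D\Phi$ is surjective. ∎

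**Boundedness and noise.** The map $F$ and its first two derivatives are globally bounded, and $\nabla\operatorname{pen}(u)=u+O(1)$. Every step of size $\gamma$ thus has the form $u\mapsto(1-\gamma)u+O(\gamma)$. So the iterates stay in a deterministic ball $\mathcal K$.

Within iteration $n$ we have $\varrho_t=1+O(a_n)$, so clipping is inactive after a deterministic index. The actor steps then sum to $-a_n$ times the sample gradient at $\theta_n$, up to $O(a_n^2)$. Let $h$ be the mean of that gradient. Then (A1) holds, after enlarging $K$ for the finitely many early indices. The perturbation and (A4) give (A2) and (A3).

**The critic.** Let $p_i(\theta)>0$ be the probability of observing input $i$, and let $y_i^*(\theta)$ be the conditional mean of its target. These means are bounded uniformly over all policies. Up to a function of $\theta$,

$$L_g=\tfrac12\sum_ip_i(\theta)\big(F_i(\omega)-y_i^*(\theta)\big)^2+\operatorname{pen}(\omega).$$

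The outer loss satisfies $\nabla\mathcal L(y)^\top(y-y^*)\ge0$, which implies (16) with $C_*$ independent of $\theta$ and $\chi$. By Lemma 3 the critic is exact on $\Lambda$. Moreover,

$$f=D\Phi(\omega)^\top\operatorname{diag}(p(\theta),\mathbf 1)\big(\Phi(\omega)-(y^*(\theta),\mathbf 2)\big).$$

At $\bar x\in\Lambda$, the range of $H$ is that of $D\Phi^\top$. So $\Pi D\Phi^\top$ is injective near $\bar x$, and (L2) holds.

**The actor.** Let $\pi$ be the softmax policy with logits $y$, and put

$$\mathcal L(y)=-V_\kappa(\pi)+\tfrac12\sum_s\Big(\sum_ay_{s,a}\Big)^2,\qquad J=\mathcal L\circ F+\operatorname{pen}.$$

This $J$ is analytic. Write $q^\pi(s,a)=\mathbb E_\pi[\hat G_t|s_t=s,a_t=a]$. For an exact critic, in both algorithms, $\hat A_t$ equals $q^\pi(s_t,a_t)-\kappa\log\pi(a_t|s_t)$ plus a function of $(\tau_{0:t-1},s_t)$. That function is a baseline, so the policy gradient theorem gives $h=\nabla J$ on $\Lambda$. This is (L3).

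With $p^\pi(s)>0$ the probability of visiting $s$, we have $\nabla\mathcal L=v'+v''$, where

$$v'_{s,a}=p^\pi(s)\pi(a|s)\Big(w_{s,a}-\sum_{a'}\pi(a'|s)w_{s,a'}\Big),\qquad w=\kappa y-q^\pi,\qquad v''_{s,a}=\sum_{a'}y_{s,a'}.$$

The vectors $v'$ and $v''$ are orthogonal, and $v''^\top y\ge0$. Also $v'^\top w\ge0$, since it is a weighted sum of variances. Hence $\nabla\mathcal L^\top y\ge-\kappa^{-1}|q^\pi||\nabla\mathcal L|$, and $q^\pi$ is uniformly bounded.

At a critical point, $v'=0$ gives $\pi\propto\exp(q^\pi/\kappa)$, so $\pi=\pi_\kappa^*$ by backward induction. Then $v''=0$ determines $y=y^*$. Thus Lemma 3 applies, and Theorem 1(iv) gives $F(\theta^*)=y^*$.

Telescoping the regularized Bellman equation gives the known identity (compare Mei et al., 2020)

$$V_\kappa(\pi^*_\kappa)-V_\kappa(\pi)=\kappa\sum_sp^\pi(s)\operatorname{KL}\big(\pi(\cdot|s)\,\|\,\pi^*_\kappa(\cdot|s)\big).$$

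Together with the penalty on the sums of logits, it shows $\nabla^2\mathcal L(y^*)\succ0$. Since $D\Phi(\theta^*)$ is surjective, both $J-J(\theta^*)$ and $|\nabla J|^2$ are comparable to $|\Phi-\Phi(\theta^*)|^2$ near $\theta^*$. Theorem 1(v) gives $|F(\theta_n)-y^*|^2=O(a_n\log^2n)$, which proves both corollaries. ∎

### A.2 Further Details for the Proof of Theorem 1

*Proof of Lemma 1.* We may assume $\sigma\le K$ and $\eta\le1$. For $k\ge\nu$, redefine $\xi_{k+1}$ as $\pm\sigma v$ with independent fair signs. Choose $0<\lambda'<\lambda''<\lambda$ with $\lambda'$ above all eigenvalues other than $\lambda$, and put

$$P_k=\prod_{j<k}(1+\lambda\gamma_j),\qquad Q_k=\prod_{j<k}(1+\lambda''\gamma_j).$$

For small $\bar\gamma$ we have $P_k\ge Q_k\ge e^{\lambda''t_k/2}$ and $\gamma_0^2\le s^2\le2\gamma_0$. With $C_0=\max(2,4/\lambda'')$, it follows that $Q_N\ge s^{-2}$. Monotonicity of $\gamma$ gives

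$$\sum_{j<k}\gamma_j^2\le(1+t_k)s^2.\tag{17}$$

Below, $c$ and $C$ depend only on $A,K,\sigma$. Define

$$X=\sum_{j<N}\frac{\gamma_jv^\top\xi_{j+1}}{P_{j+1}},\qquad \Xi=\max_{k\le N}\frac1{Q_k}\Big|\sum_{j<k}\gamma_j\xi_{j+1}\Big|.$$

The terms with $t_j<1$ give $\mathbb EX^2\ge cs^2$. Azuma's inequality and (17) give $\mathbb EX^4\le Cs^4$. Doob's inequality up to each integer time gives

$$\mathbb E\,\Xi^2\le Cs^2\sum_{i\ge0}(i+2)e^{-\lambda''i}\le Cs^2.$$

By the Paley–Zygmund and Markov inequalities, there are $c,C,p>0$ such that

$$\mathbb P\big(|X|\ge cs,\ \Xi\le Cs\big)\ge p.$$

We show that $\nu\le N$ on this event. Suppose instead that $\nu>N$, and put $Z=\max_{k\le N}|\Delta_k|/Q_k$. Split $u_k=u_k'+u_k''$, with $|u_k'|\le\eta(ZQ_k+s)$ and $|u''_k|\le K\gamma_k$. By (17), the sums $S_k=\sum_{j<k}\gamma_j(\xi_{j+1}+u_j'')$ satisfy $|S_k|\le CsQ_k$. Thus $\hat\Delta_k=\Delta_k-S_k$ obeys

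$$|\hat\Delta_{k+1}-(I+\gamma_kA)\hat\Delta_k|\le\gamma_kGQ_k,\qquad G=Cs+\eta Z.$$

Forward induction from $\hat\Delta_0=0$ bounds the component of $\hat\Delta_k$ orthogonal to the top eigenspace by $GQ_k/(\lambda''-\lambda')$. Backward induction from $N$ bounds its component in that eigenspace by

$$Q_k\max\big\{|\hat\Delta_N|/Q_N,\ G/(\lambda-\lambda'')\big\}.$$

Since $|\hat\Delta_N|/Q_N\le Ks^2+Cs$, we obtain $Z\le Cs+C\eta Z$. For small $\eta$ this gives $Z\le Cs$.

Finally, solving the recursion in the direction $v$ gives

$$X=\frac{v^\top\Delta_N}{P_N}-\sum_{j<N}\frac{\gamma_jv^\top u_j}{P_{j+1}}.$$

The sum $\sum_j\gamma_jQ_j/P_{j+1}$ telescopes and is at most $1/(\lambda-\lambda'')$. By (17), $\sum_j\gamma_j^2/P_{j+1}\le Cs^2$. Hence $|X|\le C\eta s+Cs^2$. For small $\eta$ and $\bar\gamma$, this contradicts $|X|\ge cs$. ∎

### A.3 The Separation of Learning Rates Is Sharp

*Proof of Proposition 1.* We make the critic oscillate with a period of order $\varepsilon_n^{-1/2}$ in fast time. Each passage along the saddles is then too short for the noise to be amplified. Such delays are familiar from dynamic pitchfork bifurcations (Berglund and Gentz, 2002).

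For $k\ge n_0$, with $n_0$ large, take $b_k=k^{-0.9}$ and $a_k=b_k/\log^2k$. Multiplying $a_k$ by a constant, and dividing $h$ and $m^1$ by it, gives any prescribed $c$ without changing the iterates. Let $\theta\in\mathbb R$, $\omega=(\varphi,y)\in\mathbb R^2$, and

$$h=-\varphi,\qquad L_g=\theta\varphi+w(\varphi)+\tfrac12c_1(\varphi+d)y^2,\qquad d=\tfrac1{128}.$$

Here $w$ is smooth, even and convex, and vanishes exactly on $[-1,1]$. The constant $c_1\in(0,1]$ is chosen below. The noise coordinates are independent fair signs, $r=0$, and the starting point is $(0,1,0)$. Note that $\Lambda\subset\{\varphi\ge-d\}$.

By Hoeffding's inequality, with probability at least $\frac12$, the tails from $k$ of the three weighted noise series are at most $k^{-1/3}$ in absolute value for every $k\ge n_0$. We work on this event and subtract these tails from the iterates, keeping the same names. Put $P_k=\theta_k\log k$ and $\gamma_k=b_k/\log k$. As long as

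$$|P_k|\le20,\qquad|\varphi_k|\le3,\qquad|y_k|\le k^{-1/4},\tag{18}$$

we have, with deterministic $0\le\eta_k=O(k^{-0.1})$,

$$
\begin{aligned}
P_{k+1}&=P_k+\gamma_k\big(\varphi_k+\eta_kP_k+O(k^{-1/4})\big),\\
\varphi_{k+1}&=\varphi_k-\gamma_k\big(P_k+w'(\varphi_k)\log k+O(k^{-1/4})\big),\\
y_{k+1}&=\big(1-c_1b_k(\varphi_k+d)\big)y_k+b_kO(k^{-1/3}).
\end{aligned}
$$

*The bounds (18) persist.* The drift of $\varphi$ points inward when $|\varphi|\ge\frac32$, so $|\varphi_k|\le2$.

Choose a smooth $\psi_1$ that vanishes on $(-\infty,-1]$, with $0\le\psi_1'\le3$ and $\psi_1'=3$ on $[-\frac12,\infty)$. Then $\psi_1'w'\ge0$. Whenever $P_k\ge1$, the increment of $P+\psi_1(\varphi)$ is at most $\gamma_k(-\frac12+o(1))$. As $0\le\psi_1\le9$ on $[-2,2]$, we get $P_k\le11$. Symmetrically, $P_k\ge-11$.

Next, $b_j\varphi_j=(\theta_{j+1}-\theta_j)\log^2j+b_jO(j^{-1/3})$ and $|\theta_j|\le20/\log j$. Summation by parts gives

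$$\sum_{j=i}^{k-1}b_j(\varphi_j+d)\ge\frac d2\sum_{j=i}^{k-1}b_j-C_4\log k,$$

with an absolute constant $C_4\ge1$. Take $c_1=1/(24C_4)$. Products of the factors in the recursion for $y$ are then at most $k^{1/24}\exp(-\frac12c_1d\sum b_j)$. Thus $|y_k|\le Ck^{1/24-1/3}<k^{-1/4}$ for large $n_0$. So (18) holds forever, and the run stays in a fixed compact set.

*The oscillation persists.* When $|\varphi_k|\le1$, the quantity $P^2+\varphi^2$ decreases in one step by at most $C\gamma_kk^{-1/4}$, which is summable. When $|\varphi_k|>1$, it exceeds $1$ and changes by $o(1)$. Hence $P_k^2+\varphi_k^2\ge\frac12$ for all $k$.

Let $\mu$ be a weak limit point of the measures that give mass $a_k$ to $(P_k,\varphi_k)$ for $k\in I_n$. For smooth $\Psi(P,\varphi)$, with values $\Psi_k$ along the run, Abel summation gives $\sum_{k\in I_n}(\Psi_{k+1}-\Psi_k)/\log k\to0$. Apply this to $\Psi=P$ and to $\Psi=P\psi_2(\varphi)$. Here $\psi_2$ is smooth and odd, with $0\le\psi_2'\le1$, $\psi_2'=1$ on $[-\frac12,\frac12]$, and $\psi_2'=0$ outside $[-1,1]$. We obtain

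$$\int\varphi\,d\mu=0,\qquad\int\varphi^2d\mu\ge\int\varphi\psi_2\,d\mu=\int P^2\psi_2'\,d\mu\ge\tfrac14\,\mu\big(|\varphi|\le\tfrac12\big).$$

Also $\int\varphi^2d\mu\ge\frac14\mu(|\varphi|>\frac12)$, so $\int\varphi^2d\mu\ge\frac18$. Since $|\varphi|\le2$ and $\varphi$ has mean zero, its negative part has mean at least $\frac1{32}$. Therefore $\mu(\varphi<-2d)\ge\frac1{128}$.

The subtracted tails tend to zero, so conclusion (i) fails for the open set $U=\{\varphi>-\frac32d\}\supset\Lambda$. ∎
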